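# Matching Always-Communicating Parallel Reinforcement Learning Takes Θ(SA log T) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ agents act for $T$ steps in independent copies of an unknown communicating Markov decision process (MDP) with $S$ states and $A$ actions. Agarwal, Ganguly and Aggarwal showed that $O(MSA\log(MT))$ communication rounds suffice to match the regret bound of one always-communicating algorithm, a parallel UCRL2. We ask how many rounds are needed to match an *arbitrary* always-communicating algorithm within a factor $\alpha$. For $2\le\alpha\le M^{1-\epsilon}$, and $T$ at least polynomial in the other parameters, the answer is $\Theta(SA\log T/\log\alpha)$. The lower bound uses a class of MDPs of logarithmic diameter. It holds even if agents learn on their own between rounds, trigger rounds at will, and exchange all their data. The upper bound is a black-box conversion that needs neither resets nor knowledge of the diameter. It preserves expected regret on every MDP, up to the factor $\alpha$ and an additive term polylogarithmic in $T$.

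## I. Introduction

Fleets of vehicles, robots and recommendation servers often face copies of one decision problem. Pooling experience lets them learn faster, but every exchange costs time and energy. Agarwal et al. (2021) modeled this by $M$ agents that act for $T$ steps, without resets, in independent copies of an MDP of diameter $D$. Their goal was to communicate rarely and still do as well as agents that communicate after every step.

They reached this goal for one algorithm. Their dist-UCRL uses $O(MSA\log(MT))$ rounds and has the same leading regret term, $\tilde O(DS\sqrt{MAT})$, as an always-communicating UCRL2. They suggested that the analysis may carry over to other algorithms that update when a visit count doubles. Always-communicating agents can, however, do much better than UCRL2 by using sharper confidence sets, a prior, or known structure. How many rounds are needed to keep whatever regret such agents achieve, up to a factor $\alpha$?

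For worst-case regret rates, count doubling is known to be wasteful. In bandits, about $\log\log T$ batches suffice, whatever the number of arms. One might therefore expect every factor of $MSA\log(MT)$ to be improvable. We show that, for the question above, only the factor $M$ is.

Our main result is a lower bound. For any $G$ between $MSA$ and $\sqrt{MT}/\mathrm{poly}(\alpha)$, we build a class of MDPs on which always-communicating agents have regret at most $G$, while regret $\alpha G$ requires

$$\Omega\!\left(\frac{SA\,\log(MT/G^2)}{\log\alpha}\right)$$

rounds. This has order $SA\log(MT)/\log\alpha$ even when $G=(MT)^{0.49}$. The factor $\alpha$ may be as large as $M^{1-\epsilon}$, which is nearly the loss from never communicating.

We also give a matching algorithm, dist-REPLAY. It turns any always-communicating algorithm, or any single-agent algorithm with horizon $MT$, into a parallel algorithm with $O(SA+SA\log_\alpha(MT))$ rounds. The given algorithm need not be optimistic or have epochs.

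The main difficulty in the lower bound comes from the protocol of dist-UCRL, in which any agent can trigger a round instantly. Silence then carries information, and the end of an epoch depends on the hidden parameters. We handle this with an inequality that holds simultaneously for every possible end of the epoch.

Section II reviews earlier work and Section III fixes the model. Section IV constructs the hard MDPs, and Section V gives the lower bound. Section VI presents dist-REPLAY, and Section VII concludes. The appendices contain the remaining proofs.

## II. Related Works

Upper bounds for parallel agents mostly adapt the doubling rule of Jaksch et al. (2010). For episodic MDPs with episode length $H$, Zheng et al. (2024) use $O(MH^3SA\log T)$ rounds. Labbi et al. (2025) reduce this to about $HSA\log T+MHSA\log\log T$ and give no lower bound on rounds. Each of these analyses concerns one algorithm. Ours applies to all algorithms and needs no resets.

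For the standard regret rates, known lower bounds on rounds have no factor $SA$. Bandits need $\Theta(\log\log T)$ batches for the minimax rate and about $\log T/\log\log T$ for the gap-dependent rate (Perchet et al., 2016; Gao et al., 2019). Episodic MDPs need $\Omega(H/\log_A T+\log\log T)$ batches, and $O(H+\log\log T)$ suffice (Zhang et al., 2022). Barnea et al. (2026) find a threshold near $H$ phases for cooperative reward-free exploration. Our benchmark is more demanding, since we compare with always-communicating agents on a given class of MDPs. We do not claim that $SA\log T$ rounds are needed for the worst-case rate over all MDPs.

Bounds that grow with the size of the problem are known in other models. They concern switches between deterministic policies (Qiao et al., 2022) or learners with small memory (Huang et al., 2026). The closest in form is the bound of nearly $d\log T$ policy switches for $d$-dimensional linear bandits with adversarial contexts (Ruan et al., 2021). In our setting the environment is stationary, memory is unlimited, and agents may change policy at every step.

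Several of our tools are borrowed. The hard class combines pointer chasing (Nisan and Wigderson, 1993) with the standard sharing of a bit as a parity. Feeding a base algorithm from queues of stored samples is due to Joulani et al. (2013), for delayed bandits. Mandel et al. (2016) used such queues for offline evaluation in MDPs. Karbasi et al. (2021) batch Thompson sampling by doubling the count of each arm. The new step in our algorithm is refilling the queues in the right proportions when agents cannot choose their states.

## III. System Model

An MDP $\mathcal M$ has $S\ge2$ states, $A$ actions, transition probabilities $P(\cdot|s,a)$, and random rewards in $[0,1]$ with means $\bar r(s,a)$. Its diameter $D$ is the maximum, over ordered pairs of states, of the least expected time to travel from the first to the second. We assume $D<\infty$ and write $\rho^*$ for the optimal average reward.

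There are $M\ge2$ agents. They start in a common known state and act simultaneously, each in its own independent copy of $\mathcal M$. The horizon $T$ is known. An algorithm's randomness is a seed known to all agents.

**Definition 1 (Protocol).** The *view* of an agent consists of the seed, its own trajectory, and all trajectories up to the latest round. The agent chooses each action from its view. After each step it decides from its view whether to request a round. If any agent does, a *round* takes place at once and all trajectories are shared. An algorithm is *always-communicating* if it holds a round after every step.

An agent can thus tell that nobody has made a request since the latest round. This protocol includes dist-UCRL. The regret of an algorithm $\mathscr A$ is

$$\Delta(\mathcal M,\mathscr A)=MT\rho^*-\mathbb E\sum_{i=1}^M\sum_{t=1}^T r_{i,t}.$$

For a single-agent algorithm, $\Delta$ denotes its expected regret over $MT$ steps. We always order agent-steps by time, and then by agent.

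## IV. The Ladder MDPs

Fix $A\ge3$, $\alpha\ge2$ and $G\ge MSA$. Set

$$d=\lceil\log_2S\rceil,\qquad K=\lfloor S(A-2)/2\rfloor-1,\qquad \kappa=\lceil480\alpha\rceil,\qquad b=10\kappa,$$

and assume $K\ge1$. Let $n_1$ be the least multiple of $M$ that is at least $30b^3G^2/K$. Let $L$ be a positive integer with $L\le\log_b(MT/G^2)-4$. For each *level* $\ell\in\{1,\dots,L\}$, put

$$n_\ell=n_1b^{\ell-1},\qquad \delta_\ell=\frac{G}{12Kn_\ell},\qquad t_\ell=\frac{\kappa Kn_\ell}{M}.$$

Also put $t_0=0$ and $p=\sum_\ell1/n_\ell$. Since $G^2/K\ge Md$, we have $n_1\le31b^3G^2/K$, and hence $Mt_L\le b^{L+4}G^2$. It follows that

$$n_1\ge2Md,\qquad p\le\frac1{2d},\qquad b\delta_\ell\le\frac14,\qquad t_L\le T.\tag{1}$$

**States and arms.** The states are the residues modulo $S$. Two actions, called *moves*, lead from $s$ to $2s$ and to $2s+1$. Any state can be reached within $d$ moves, so $D\le d$. The other state-action pairs are *arms*, and they are self-loops unless stated otherwise. We name $2K$ of them $(j,0)$ and $(j,1)$ for $j=1,\dots,K$, and call these two arms *rung* $j$. Two more arms are the *exits*, numbered $0$ and $1$.

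**The secret.** A secret consists of bits $x_{\ell,j},y_{\ell,j}$ for every level $\ell$ and rung $j$. Define

$$\sigma_{\ell,j}=x_{\ell,1}\oplus\dots\oplus x_{\ell,j-1}\quad(1\le j\le K+1),\qquad z_\ell=y_{\ell,1}\oplus\dots\oplus y_{\ell,K}.$$

Arm $(j,\sigma_{\ell,j})$ is *on track* at level $\ell$, and the other arm of rung $j$ is *off track*. We allow only secrets in which at most one $z_\ell$ equals $1$. The *type* of the secret is that $\ell$, or $0$ if there is none.

**Mean rewards.** In type $0$, all means are $1/2$. In type $\ell\ge1$, exit number $\sigma_{\ell,K+1}$ is the *prize* and has mean $1/2+\delta_\ell$. The arms that are off track at level $\ell$ have mean $1/2-b\delta_\ell$. All other pairs have mean $1/2$.

**Signals.** A pull of either arm of rung $j$ emits at most one signal. With probability $1/n_\ell$ it emits a *level-$\ell$ signal*, which shows $(\ell,x_{\ell,j},y_{\ell,j})$ to the agent. Signals can be implemented in either of two ways.

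- *In the rewards.* Fix distinct numbers $u(\ell,x,y)\in(0,1/2)$. A signal is a reward $1/2\pm u(\ell,x_{\ell,j},y_{\ell,j})$ with a fair sign. A rung arm of mean $1/2+\theta$ pays $1$ with probability $(1-p)/2+\theta$ and $0$ with probability $(1-p)/2-\theta$. All other pairs have Bernoulli rewards.
- *In the transitions*, provided $4L<S$. Fix distinct nonzero residues $u(\ell,x,y)$. A signal sends the agent from $s$ to $s+u(\ell,x_{\ell,j},y_{\ell,j})$. All rewards are Bernoulli and independent of the transitions.

Our proofs apply to both. The class $\mathcal C$ has one MDP for each allowed secret. In type $0$ every algorithm has regret $0$. In type $\ell\ge 1$,

$$\Delta=\delta_\ell\,\mathbb E[\text{steps not on the prize}]+b\delta_\ell\,\mathbb E[\text{pulls of arms off track at level }\ell],\tag{2}$$

where both counts are summed over the agents.

The bits $x$ force the rungs of a level to be read in order. The bits $y$ prevent a level from being skipped, because the agents cannot tell whether it matters until they have read all of it.

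## V. Results for the Ladder MDPs

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Suppose that $A\ge3$, $\min\{M,SA\}\ge C$,*

$$2\le\alpha\le M^{1-\epsilon},\qquad MSA\le G\le\sqrt{MT/(C\alpha^5)}.$$

*Then there is a finite class of MDPs with $S$ states, $A$ actions and diameter at most $\lceil\log_2S\rceil$ such that:*

*(a) Some always-communicating algorithm has regret at most $G$ on every member.*

*(b) Every algorithm with regret at most $\alpha G$ on every member uses, on some member, an expected number of rounds of at least*

$$c\,SA\,\frac{\log(MT/G^2)}{\log\alpha}.$$

*If $S\ge5$, the same holds for a class with Bernoulli rewards, with the bound $c\,SA\min\{S,\log(MT/G^2)/\log\alpha\}$.*

The proof uses three lemmas, proved in Appendices A–C. The first gives part (a).

**Lemma 1.** *Some always-communicating algorithm has regret at most $G$ on every member of $\mathcal C$.*

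Now fix an algorithm. Let $\mathbb P_\ell$ be the joint law of a uniformly random secret of type $\ell$, the seed, and the resulting run. Let $\mathbb E_\ell$ be its expectation. The first level-$\ell$ signal of a rung, over all agents, is a *level-$\ell$ discovery*. Within the window of steps $(t_{\ell-1},t_\ell]$, define:

- $X_\ell$, the number of level-$\ell$ discoveries;
- $F_\ell$, the number of these made on arms that are off track at level $\ell$;
- $m_\ell$, the number of rounds.

The second lemma says that an algorithm with small regret makes many discoveries, almost all of them on track.

**Lemma 2.** *If the regret is at most $\alpha G$ on every member of $\mathcal C$, then $\mathbb E_0X_\ell\ge0.78K$ and $\mathbb E_0F_\ell\le0.0125K$ for every level $\ell$.*

The third says that this is possible only with many rounds.

**Lemma 3.** *For every $\epsilon\in(0,1)$ there are $R$ and $M_0$ such that, if $M\ge M_0$ and $\alpha\le M^{1-\epsilon}$, every algorithm satisfies*

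$$\mathbb E_0X_\ell\le4\,\mathbb E_0F_\ell+0.2K+R\,(1+\mathbb E_0m_\ell)\qquad\text{for every level }\ell.$$

*Proof of Theorem 1.* Take $C$ so large that $M\ge M_0$, $K\ge\max\{34R,SA/7\}$ and $MT/G^2\ge b^5$. Part (a) is Lemma 1. For part (b), Lemmas 2 and 3 give

$$R(1+\mathbb E_0m_\ell)\ge0.78K-0.05K-0.2K=0.53K.$$

Hence $\mathbb E_0m_\ell\ge K/(2R)$. The windows are disjoint, so some MDP of type $0$ has at least $LK/(2R)$ rounds in expectation.

With signals in the rewards, take $L=\lfloor\log_b(MT/G^2)\rfloor-4$, which is at least $\frac16\log_b(MT/G^2)$. With signals in the transitions, take the minimum of this value and $\lfloor(S-1)/4\rfloor\ge S/8$. The claim follows because $\log b\le14\log\alpha$. ∎

## VI. Matching Approach: dist-REPLAY for Any Algorithm

Let $\mathscr B$ be an always-communicating algorithm, or a single-agent algorithm with horizon $MT$. We view its run as a sequence of $MT$ *requests*. A request is a state-action pair, and it is answered by a reward and a next state.

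The server keeps a pool of all real samples and runs $\mathscr B$ virtually. It answers the $n$-th request for a pair with the $n$-th real sample of that pair. When a request cannot be answered, the agents collect samples in proportion to the latest requests. Fix $\alpha>1$ and set

$$\beta=\min\{2,\alpha^{1/4}\},\qquad\lambda=\alpha/\beta^2\ge\sqrt\alpha.$$

An agent sometimes makes a *trip* to a target state. To do so, it runs a fresh copy of UCRL2, rewarded only at the target, until it arrives. Appendix D gives the details.

**Algorithm 1: FILL$(q,\lambda')$ at one agent**

1. Set $\nu(s,a)=0$ for all pairs. At any time, the *load* of state $s$ is
$$h(s)=\min\{\nu(s,a)/q(s,a):q(s,a)>0\},$$
or $\infty$ if there is no such action.
2. While some state has load below $\lambda'$, do the following at the current state $s$.
   - If $h(s)<\beta\lambda'$, play an action $a$ attaining the minimum and add $1$ to $\nu(s,a)$. This is a *planned step*.
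   - Otherwise, make a trip to the first state whose load is below $\lambda'$.

**Algorithm 2: dist-REPLAY$(\mathscr B,\alpha)$**

Set $N_0=0$ and set the slack $\omega=1$. Run epochs $k=1,2,\dots$ until time $T$.

1. Advance $\mathscr B$ to the first request that the pool cannot answer. Let $N_k(s,a)$ count the requests for $(s,a)$ up to and including that one. Set $q=(N_k-N_{k-1})/M$.
2. Every agent runs FILL$(q,\lambda)$, then FILL$(q,(\beta-1)\lambda)$, and then plays arbitrarily.
3. Hold a round when the epoch is $\lceil\beta\lambda\|q\|_1\rceil+SA+\omega$ steps old. If every agent has finished its first call, end the epoch. Otherwise multiply $\omega$ by $\lceil\alpha\rceil$, continue to the new deadline, and repeat this test.

The second call keeps fast agents sampling in the right proportions while slower agents finish. The time of each round is fixed at the previous round, so no triggers are needed.

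**Theorem 2.** *Let $\alpha>1$ and $\eta=\min\{1,\alpha-1\}$. For every $\mathscr B$, dist-REPLAY uses at most $2SA+3SA\log_\alpha(MT)$ rounds. On every MDP $\mathcal M$ of finite diameter $D$,*

$$\Delta(\mathcal M,\text{dist-REPLAY})\le\alpha\,\Delta(\mathcal M,\mathscr B)+\Lambda,\qquad\Lambda=O\!\left(\frac{\alpha^2}{\eta^2}MD^3S^6A^3\log^3(MT)\right).$$

*Proof outline.* Every epoch multiplies one request count by $\lambda$, which bounds the number of rounds. Up to an error of $MD$, regret is a nonnegative linear function of the expected visit counts. It therefore suffices to show that the real counts exceed $\alpha$ times the virtual counts by little. The main step is that trips are rare. This holds because the virtual agents enter and leave each set of states almost equally often. Appendix D gives the complete proof. ∎

For example, take for $\mathscr B$ a minimax-optimal single-agent algorithm (Boone and Zhang, 2024; Zamir et al., 2026) and $\alpha=2$. This gives regret $\tilde O(\sqrt{DSAMT})$ for large $T$. The term $\Lambda$ is not optimized. It is linear in $M$, whereas the lower-order terms in the proof for dist-UCRL are quadratic in $M$, but its powers of $D$, $S$ and $A$ are higher.

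Each agent could also run the scheme alone, with $q=N_k-N_{k-1}$ and no rounds. The same proof, with the last term of (7) multiplied by $M$, gives total regret at most $\alpha M\Delta(\mathcal M,\mathscr B)+O(M\Lambda)$. So the range of $\alpha$ in Theorem 1 cannot be extended much beyond $M$.

To combine the theorems, let $m^*$ be the infimum of the numbers $m$ with the following property. For every always-communicating $\mathscr B$ there is an algorithm $\mathscr A$ that, on every MDP with $S$ states, $A$ actions and diameter at most $D$, uses at most $m$ rounds in expectation and satisfies

$$\Delta(\mathcal M,\mathscr A)\le\alpha\,\Delta(\mathcal M,\mathscr B)+(MT)^{1/3}.$$

**Corollary 1.** *For every $\epsilon\in(0,1)$ there is $C$ such that the following holds. If $A\ge3$, $\min\{M,SA\}\ge C$, $D\ge\lceil\log_2S\rceil$, $T\ge(MDSA)^C$ and $2\le\alpha\le M^{1-\epsilon}$, then*

$$m^*=\Theta_\epsilon\!\left(\frac{SA\log T}{\log\alpha}\right).$$

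*Proof.* We have $\log(MT)=\Theta(\log T)$. For large $C$ we also have $\Lambda\le(MT)^{1/3}$, so Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $G=(MT)^{1/3}$, and with $\alpha+1$ and $\epsilon/2$ in place of $\alpha$ and $\epsilon$. Take for $\mathscr B$ the algorithm of part (a). ∎

## VII. Conclusion

We determined how many rounds parallel agents need in order to keep the regret of an arbitrary always-communicating algorithm. For this goal, the factor $M$ in the round count of dist-UCRL can be removed, and the factor $SA\log T$ cannot. Accepting a loss of $\alpha\le M^{1-\epsilon}$ saves only a factor $\log\alpha$.

Our constants are large, and the hard class is built for the purpose. We leave open whether the factor $1/(\alpha-1)$ in the round count of Theorem 2 is necessary as $\alpha\to1$. We also leave open whether the full lower bound holds with Bernoulli rewards when $T$ is more than exponential in $S$.

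## Appendix A. Proof of the Regret Bound with Full Communication (Lemma 1)

The algorithm runs through the levels $\ell=1,\dots,L$, and within each level through the rungs $j=1,\dots,K$. In stage $(\ell,j)$ it already knows $\sigma_{\ell,j}$. All agents go to arm $(j,\sigma_{\ell,j})$ and pull it, walking back if a signal displaces them. The stage ends when some agent sees a level-$\ell$ signal.

After stage $(\ell,K)$, the algorithm knows $z_\ell$ and $\sigma_{\ell,K+1}$. If $z_\ell=1$, all agents go to the prize and pull it forever. Otherwise they start the next level, or play arbitrarily if there is none.

In a stage of level $\ell$, the first level-$\ell$ signal takes $n_\ell$ pulls in expectation. Fewer than $M$ further pulls occur in the same time step. So the stage has at most $2n_\ell$ pulls and $2pn_\ell$ signals in expectation. By (1), its expected number of moves is at most $d(M+2pn_\ell)\le1.5n_\ell$.

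Suppose that the type is $\ell\ge1$. The expected number of steps not on the prize is at most

$$3.5K\sum_{\ell'\le\ell}n_{\ell'}+Md\le8Kn_\ell.$$

Arms that are off track at level $\ell$ are pulled only during earlier levels. The expected number of such pulls is at most $2K\sum_{\ell'<\ell}n_{\ell'}\le4Kn_\ell/b$. Stopping at time $T$ only lowers both counts. By (2), the regret is at most $12\delta_\ell Kn_\ell=G$. In type $0$ it is $0$. ∎

## Appendix B. Proof of the Bounds on Discoveries (Lemma 2)

Fix $\ell$. Let $X$ count all level-$\ell$ discoveries up to time $t_\ell$, and let $F$ count those that are off track. Let $\mathbb Q$ be defined like $\mathbb P_\ell$, but with all mean rewards changed to $1/2$.

Under $\mathbb Q$ and $\mathbb P_0$, the bit $x_{\ell,j}$ affects the run only through the content of level-$\ell$ signals of rung $j$. Both laws therefore have the following property.

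> (★) Given the seed and all trajectories up to a stopping time, the bits $x_{\ell,j}$ of the rungs not yet discovered at level $\ell$ are uniform, and are independent of each other and of the rest of the secret.

**1. Consequences of small regret.** By (2), under $\mathbb P_\ell$ the expected number of steps not on the prize is at most $12\alpha Kn_\ell$. The expected number of off-track pulls is at most $12\alpha Kn_\ell/b$.

Let $\mathcal E$ be the event that at least half of the first $Mt_\ell=\kappa Kn_\ell$ agent-steps are not on the prize. We apply Markov's inequality to the first count. For the second, each pull emits a level-$\ell$ signal with probability $1/n_\ell$. This gives

$$\mathbb P_\ell(\mathcal E)\le\frac{24\alpha}{\kappa}\le0.05,\qquad\mathbb E_\ell F\le\frac{12\alpha K}{b}\le0.0025K.$$

**2. Removing the reward gaps.** Changing a mean from $1/2$ to $1/2+\theta$ changes one observation by a chi-square divergence of at most $4\theta^2/(1-p)\le8\theta^2$. This also bounds the Kullback–Leibler divergence. By the chain rule, the joint laws of the secret, the seed and the run up to $t_\ell$ satisfy

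$$\mathrm{KL}(\mathbb P_\ell\|\mathbb Q)\le8Mt_\ell(b\delta_\ell)^2=\frac{b^3G^2}{180Kn_\ell}\le\frac1{5400}.$$

By Pinsker's inequality, their total variation distance is at most $0.01$. Since $0\le F\le K$, we get $\mathbb Q(\mathcal E)\le0.06$ and $\mathbb E_{\mathbb Q}F\le0.0125K$.

If $X<K$, then by (★) the identity of the prize is uniform given the run up to $t_\ell$. At most one exit can receive more than half of the steps. Hence $\mathbb Q(\mathcal E)\ge\mathbb Q(X<K)/2$. This gives $\mathbb Q(X<K)\le0.12$, and so $\mathbb E_{\mathbb Q}X\ge0.88K$.

**3. Passing to type 0.** The laws $\mathbb Q$ and $\mathbb P_0$ differ only in the parity of $y_{\ell,1},\dots,y_{\ell,K}$. Define the *record* to consist of the seed, all other secret bits, and the sequence of observations. We stop this sequence at time $t_\ell$ or at the $K$-th level-$\ell$ discovery, whichever comes first. If it includes the $K$-th discovery, we keep of that observation only the fact that it is a level-$\ell$ signal.

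Actions are determined by the seed and earlier observations, so $X$ and $F$ are functions of the record. A record displays at most $K-1$ of the bits $y_{\ell,j}$. Given the secret, its probability is zero if a displayed bit is wrong, and otherwise does not depend on $y_{\ell,1},\dots,y_{\ell,K}$. Under both laws, any $K-1$ of these bits are uniform and independent of the other secret bits in the record. So the record has the same law in both cases. It follows that $\mathbb E_0X\ge0.88K$ and $\mathbb E_0F_\ell\le\mathbb E_0F\le0.0125K$.

**4. Early discoveries.** The expected number of level-$\ell$ signals up to time $t_{\ell-1}$ is at most $Mt_{\ell-1}/n_\ell\le\kappa K/b=0.1K$. Therefore $\mathbb E_0X_\ell\ge0.78K$. ∎

## Appendix C. Bound on the Number of Discoveries per Round (Lemma 3)

We work under $\mathbb P_0$. In this appendix, "signal", "discovery" and "off track" refer to level $\ell$. Set

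$$k=\lceil2/\epsilon\rceil,\qquad B=100k,\qquad R=65B^2,\qquad W=\left\lceil\frac K{10R}\right\rceil,\qquad w=\left\lceil\frac{t_\ell}W\right\rceil.$$

Cut the window $(t_{\ell-1},t_\ell]$ after every round and after every multiple of $w$. This gives at most $W+m_\ell$ *segments*, each of length at most $w$. We generate the environments from independent random variables, one for each agent and step, which are independent of the secret and the seed.

**1. Hiding a few bits.** Consider a segment that begins after the stopping time $\tau$. Let $j_1<j_2<\cdots$ be the rungs still undiscovered at time $\tau$. For the analysis only, draw a uniform offset $o\in\{1,\dots,B\}$, independently of everything else. Put

$$V=\{j_o,\ j_{o+B},\ j_{o+2B},\dots\}.$$

Condition on the seed, the run up to $\tau$, the offset, and all secret bits except $x_{\ell,j}$ for $j\in V$. By (★), these *hidden bits* are independent and uniform.

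Call a signal in the segment *clean* if its agent has seen no earlier signal from $V$ in this segment. Let $X'$, $F'$ and $Y'$ count, respectively, the discoveries in the segment, those that are off track, and those that are not clean.

**2. A list that does not depend on the hidden bits.** For each agent, define a *solo run* that continues from time $\tau$ as if no further round took place. It uses the same environment variables as the real run. It stops when the agent emits a signal from $V$, requests a round, or reaches time $t_\ell$.

The times and arms of the signals in the solo runs do not depend on the hidden bits. For each rung among $j_1,j_2,\dots$, keep its first signal over all solo runs, if it has one. List the kept signals in order of occurrence.

No round takes place inside the segment. Hence the clean signals of the segment are exactly the solo-run signals that occur by its end. Those that are on the list form an initial part of it, of some length $n^*$. This length may depend on the hidden bits in any way. Let $\Phi$ count the off-track signals among these $n^*$ entries.

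Every clean discovery is one of the $n^*$ entries. Conversely, each of these entries is a discovery, unless its rung was discovered earlier in the segment by a signal that is not clean. The entries have distinct rungs, so

$$X'\le n^*+Y',\qquad\Phi\le F'+Y'.\tag{3}$$

**3. Every long initial part has many off-track entries.** Put a rung $j\in\{j_1,j_2,\dots\}$ in block $i$ if exactly $i$ elements of $V$ are smaller than $j$. Each block has at most $B$ rungs. In block $i$, the bit $\sigma_{\ell,j}$ is the XOR of a bit fixed by the conditioning and the parity $\xi_i$ of the first $i$ hidden bits. The parities $\xi_1,\xi_2,\dots$ are independent and uniform, even given the list.

Delete from the list the at most $B$ entries of block $0$. Let $\Phi_n$ count the off-track signals among the first $n$ remaining entries. Suppose that $a_i$ of these entries lie in block $i$. Given the list, the blocks contribute independently to $\Phi_n$. Block $i$ contributes an amount in $[0,a_i]$ with mean $a_i/2$. Since $\sum_ia_i^2\le nB$, Hoeffding's inequality gives

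$$\mathbb P(\Phi_n\le n/4)\le\exp(-n/(8B)).$$

Let $Z=\max_{n\ge0}(n-4\Phi_n)$, with $n$ ranging up to the length of the shortened list. Its conditional expectation is at most

$$\sum_{n\ge1}n\exp(-n/(8B))\le64B^2.$$

Whatever the value of $n^*$, we have $n^*\le4\Phi+Z+B$. By (3),

$$X'\le4F'+5Y'+Z+B.$$

Whether another segment exists is determined by the run up to its start. Given that run, $Z+B$ has expectation at most $R$. Let $Y$ be the sum of $Y'$ over all segments. Summing over segments gives

$$\mathbb E_0X_\ell\le4\,\mathbb E_0F_\ell+5\,\mathbb E_0Y+R\,(W+\mathbb E_0m_\ell).\tag{4}$$

**4. Most discoveries are clean.** First consider discoveries whose agent has seen fewer than $k$ earlier signals in the segment. The offsets are independent of the real run, and each rung lies in $V$ with probability at most $1/B$. So, given the run, such a discovery fails to be clean with probability at most $k/B=0.01$. There are at most $K$ discoveries, so these contribute at most $0.01K$ to $\mathbb E_0Y$.

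Every other discovery follows $k$ signals of the same agent within the preceding $w-1$ steps. Each step emits a signal with conditional probability at most $1/n_\ell$. Also, $w-1\le t_\ell/W\le10R\kappa n_\ell/M$. The expected number of these discoveries is therefore at most

$$\frac{Mt_\ell}{n_\ell}\left(\frac{w-1}{n_\ell}\right)^k\le\kappa K\left(\frac{10R\kappa}{M}\right)^k\le\frac{481\,(4810R)^k}{M}\,K.$$

The last inequality uses $\kappa\le481M^{1-\epsilon}$ and $\epsilon k\ge2$. For $M\ge M_0:=48100\,(4810R)^k$, this is at most $0.01K$.

Thus $5\,\mathbb E_0Y\le0.1K$. Since $RW\le0.1K+R$, the lemma follows from (4). ∎

## Appendix D. Proof of the Guarantees for dist-REPLAY (Theorem 2)

Give each state-action pair an infinite stack of independent samples. The $n$-th real visit to a pair receives its $n$-th entry, and so does the $n$-th virtual request for it. This defines the real run and a complete virtual run of $MT$ requests on one probability space.

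The virtual run has the law of a true run of $\mathscr B$. The server computes an initial part of it, using only entries that real agents have already seen. Hence the real run also has the correct law. We never use independence between the two runs.

**1. Number of rounds.** Epoch $k$ ends only after every agent has collected at least $\lambda q(s,a)$ samples of each pair. By induction, the pool then holds at least $\lambda N_k(s,a)$ samples of each pair. The pair whose request is unanswered at the start of epoch $k$ therefore satisfies

$$N_k(s,a)\ge\lambda N_{k-1}(s,a)+1.$$

Such a request exists before time $T$, because the pool then has fewer than $MT$ samples. Counts never exceed $MT$, so the number of epochs is at most

$$E:=SA(1+\log_\lambda(MT))\le SA(1+2\log_\alpha(MT)).$$

A deadline is extended only while $\omega<T$, so there are at most $1+\log_\alpha T$ extensions. Each round ends an epoch or extends one. This proves the bound on rounds.

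**2. Length of a trip.** We use Theorem 2 of Jaksch et al. (2010). Consider an MDP with $S$ states, $A'$ actions and diameter at most $D$, any initial state, and any $n>1$. With probability at least $1-\delta$, UCRL2 with confidence parameter $\delta$ has regret at most $34DS\sqrt{A'n\ln(n/\delta)}$ after $n$ steps. UCRL2 does not need to know $D$.

For a trip to $x$, add one action to $\mathcal M$. At $x$ it is a self-loop with reward $1$, and elsewhere it copies the first action. Set all other rewards to $0$. This MDP has diameter at most $D$ and optimal average reward $1$. The agent can simulate it until it reaches $x$, and until then the regret equals the elapsed time.

Take $\delta=(MT)^{-2}$ and $\bar\tau=\lceil7000D^2S^2A\ln(MT)\rceil$. If $\bar\tau\le T$, the regret bound at $n=\bar\tau$ is less than $\bar\tau$. So a trip exceeds $\bar\tau$ steps with probability at most $\delta$, and this is trivial if $\bar\tau>T$. There are at most $MT$ trips. With probability at least $1-1/(MT)$, none exceeds $\bar\tau$ steps.

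**3. Crossings of a set of states.** For a nonnegative vector $n$ indexed by pairs and a set $U$ of states, write

$$f_n(U)=\sum_{s\in U}\sum_an(s,a)\,P(U^c|s,a).$$

Define $\gamma\in(0,1]$ by $(1+\gamma)^{4S}=\beta$, and let $\zeta=\gamma^{-1}\ln(4\cdot2^S(MT)^3)$.

Consider either an interval of virtual requests, or the planned steps of one real agent in a time interval. Let $n$ be the count vector of these steps, and let $\mathrm{Out}(U)$ count those that go from $U$ to $U^c$. We claim that, with probability at least $1-1/(MT)$, for all such intervals and all $U$,

$$\frac{f_n(U)}{1+\gamma}-\zeta\le\mathrm{Out}(U)\le(1+\gamma)f_n(U)+\zeta.\tag{5}$$

Indeed, $\mathrm{Out}(U)$ is a sum of adapted indicators whose conditional means sum to $f_n(U)$. Hence

$$\mathbb E\exp\big(\theta\,\mathrm{Out}(U)-(e^\theta-1)f_n(U)\big)\le1\qquad\text{for every real }\theta.$$

Apply Markov's inequality with $\theta=\pm\gamma$, using $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. A union bound over at most $4\cdot2^S(MT)^2$ inequalities proves the claim.

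Let $\mathcal G$ be the event that (5) holds and that no trip exceeds $\bar\tau$ steps. Then

$$\mathbb P(\mathcal G^c)\le2/(MT).\tag{6}$$

Steps 4 and 5 take place on $\mathcal G$.

**4. Number of trips.** In an interval of requests, each virtual agent enters $U$ at most once more than it leaves $U$. Thus $\mathrm{Out}(U^c)\le\mathrm{Out}(U)+M$. Apply (5) to both sides for the interval that defines $q$, and divide by $M$. This gives

$$f_q(U^c)\le(1+\gamma)^2f_q(U)+6\zeta.\tag{7}$$

Fix a call FILL$(q,\lambda')$ and a state $x$. Suppose that the call starts $J_x\ge1$ trips to $x$, and consider the moment when the last of them starts. Put $\bar h(s)=\min\{h(s),\beta\lambda'\}$. Loads never decrease. A counter increases only when its ratio equals the load and is below $\beta\lambda'$. Therefore, for all pairs,

$$\bar h(s)q(s,a)\le\nu(s,a)\le\bar h(s)q(s,a)+1.\tag{8}$$

Split $[\lambda',\beta\lambda')$ into $S$ intervals of the form $[\mu,(1+\gamma)^4\mu)$. Since $\bar h(x)<\lambda'$, one of these intervals contains no value of $\bar h$. Fix its left end $\mu$, which is at most $\alpha$, and let

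$$U=\{s:\bar h(s)\ge(1+\gamma)^4\mu\}.$$

Then $\bar h<\mu$ on $U^c$, and $x\in U^c$. Every state from which a trip of this call has started, including the current state, has $\bar h=\beta\lambda'$ and lies in $U$.

View the call so far as a walk whose edges are planned steps and completed trips. No trip edge enters $U$, and at least $J_x-1$ trip edges leave it. The walk is now in $U$, so it has left $U$ no more often than it has entered. With $\mathrm{Out}$ counting the planned steps of the call,

$$J_x-1\le\mathrm{Out}(U^c)-\mathrm{Out}(U).$$

By (5), (7) and (8),

$$\begin{aligned}
\mathrm{Out}(U)&\ge(1+\gamma)^3\mu f_q(U)-\zeta,\\
\mathrm{Out}(U^c)&\le(1+\gamma)\big(\mu f_q(U^c)+SA\big)+\zeta\\
&\le(1+\gamma)^3\mu f_q(U)+12\mu\zeta+2SA+\zeta.
\end{aligned}$$

The terms in $f_q(U)$ cancel, so $J_x\le15\alpha\zeta+2SA$. There are two calls and $S$ possible targets. The time that an agent spends on trips in one epoch is therefore at most

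$$\Gamma:=2S(15\alpha\zeta+2SA)\,\bar\tau=O\!\left(\frac\alpha\eta D^2S^5A^2\log^2(MT)\right).$$

Here we used $\gamma\ge(\ln\beta)/(4S)=\Omega(\eta/S)$.

**5. Real counts.** The first call makes fewer than $\beta\lambda\|q\|_1+SA$ planned steps. So no deadline is extended once $\omega\ge\Gamma$, and $\omega\le2\alpha\Gamma$ throughout.

An agent that finishes both calls has made at least $\beta\lambda\|q\|_1$ planned steps. It then plays arbitrarily for at most $1+SA+\omega$ steps. The two calls together make at most

$$\beta\lambda q(s,a)+\beta(\beta-1)\lambda q(s,a)+2=\alpha q(s,a)+2$$

planned steps at $(s,a)$.

Let $N^{\rm real}$ and $N^{\rm virt}$ be the count vectors of the two complete runs. The sum of $q$ over all agents and epochs is at most $N^{\rm virt}$. Hence

$$\sum_{s,a}\big(N^{\rm real}(s,a)-\alpha N^{\rm virt}(s,a)\big)_+\le ME\,\big(3SA+1+(2\alpha+1)\Gamma\big)=O(\alpha ME\Gamma).\tag{9}$$

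**6. From counts to regret.** A communicating MDP has an optimal bias function $v$ of span at most $D$ that solves the average-reward optimality equation (Puterman, 1994; Bartlett and Tewari, 2009). Consequently,

$$g(s,a):=\rho^*+v(s)-\bar r(s,a)-\sum_{s'}P(s'|s,a)v(s')\in[0,D+1].$$

In expectation, the terms in $v$ telescope along each agent's trajectory. For either run, the regret therefore differs from $\sum_{s,a}g(s,a)\,\mathbb EN(s,a)$ by at most $MD$.

On $\mathcal G$ we use (9). On $\mathcal G^c$ we use (6) and $\|N^{\rm real}\|_1=MT$. This gives

$$\Delta(\mathcal M,\text{dist-REPLAY})\le\alpha\,\Delta(\mathcal M,\mathscr B)+(\alpha+1)MD+(D+1)\big(O(\alpha ME\Gamma)+2\big).$$

Since $E=O(SA\log(MT)/\eta)$, the additive terms have the order claimed for $\Lambda$. ∎
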